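\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WS}{\bar W_S}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Estimation with Gaussian Fake Features\\ Is Dominated by Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fake features are regressors that are included in a model although they are independent of the data. They can lower the estimation error, and in high-dimensional limits they act as a ridge penalty. We prove that Gaussian fake features never estimate better than such a penalty, at any problem size. For every design, unknown vector and noise covariance, and for every number and covariance of the fake features, the mean squared error is at least that of the best ridge estimator without them. The inequality has constant one and no remainder term, and a single randomized penalty, chosen without the observations, works for all signals. The same holds for Gaussian and orthogonal sketches and random projections. For minimum-norm estimation we strengthen the bound by an explicit, asymptotically attained factor on the noise variance. For prediction under an arbitrary test distribution, the inequality holds without any model for the data if negative penalties are admitted, and it is false otherwise. Among fake features with i.i.d.\ entries of finite variance, only Gaussian ones have this last property, and sparse fake features can beat every ridge estimator by an unbounded factor. The proof identifies the second moments of a rotationally invariant random resolvent with a positive semidefinite Loewner matrix.
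\end{abstract}

\section{Introduction}

In this paper, we ask how much a linear estimator can gain from features that carry no information. The observations are $y=A_Sx_S+w$, where $A_S\in\R^{n\times p_S}$ is known, $x_S$ is unknown, and $w$ collects the noise and the effect of any missing features. The estimator is based on the larger model $y\approx A_Sx_S+A_Fx_F$, whose fake features $A_F\in\R^{n\times p_F}$ are independent of the data.

Hellkvist, \"Oz\c{c}elikkale and Ahl\'en \cite{HOA} computed the mean squared error (MSE) of this estimator when all features are standard Gaussian. They showed that fake features can improve the estimate of $x_S$ considerably, and they observed a trade-off between $p_F$ and the assumed noise level, which is a ridge parameter. They left general feature covariances as future work. Their findings belong to the study of double descent and benign overfitting \cite{Hastie,Bartlett,Muthukumar}, and they raise a basic question. Are fake features only a substitute for explicit regularization, or can they achieve an error that no ridge parameter achieves?

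The answer is immediate when the unknowns are isotropic and the noise is white, because ridge regression is then the linear minimum MSE (LMMSE) estimator. Isotropic Gaussian features reduce to this case by symmetry, which also underlies the monotonicity results for random projections in \cite{Nakkiran}. For a general design and signal, ridge regression can be far from the best linear estimator \cite{Dhillon}, and this argument is not available.

For the general case, the existing comparisons are asymptotic or approximate. Infinitely many fake features of vanishing variance are equivalent to a ridge penalty \cite{Kobak}, and the proportional limit with noise features is treated in \cite{Richards}. For sketches, LeJeune et al.\ \cite{LeJeune} showed that a sketched inverse is asymptotically equivalent to a ridge inverse. Patil and LeJeune \cite[Thm.~2]{Patil} decomposed the limiting risk into a ridge risk and a non-negative term. This is the asymptotic form of our inequality, and it is the closest earlier result that we know. Jacot et al.\ \cite{Jacot} bounded the distance between the average Gaussian random feature predictor and a kernel ridge predictor, with a constant that diverges as the explicit penalty vanishes. Thanei et al.\ \cite{Thanei} expressed the MSE of compressed least squares through non-explicit shrinkage factors and pointed out its similarity to that of ridge regression. Exact ridge formulas for the mean are known when independent sampling is replaced by a determinantal design \cite{Derezinski}.

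These results leave the question open when there are few fake features, or when the design is small or ill-conditioned. Moreover, the reasoning behind the asymptotic results, that the estimator is a ridge estimator plus zero-mean noise, fails at finite size. We show that its mean need not even be an average of ridge estimators with non-negative penalties. An exact inequality holds nevertheless. Our contributions are the following:
\begin{itemize}
\item We prove that the MSE with Gaussian fake features is never smaller than that of tuned ridge regression, for every design, signal and noise covariance (Theorem~\ref{thm:main}). The result covers a class of rotationally invariant estimators which also contains Gaussian and orthogonal sketches and random projections.
\item For the minimum-norm estimator, we show that the bound remains true when the noise variance faced by ridge regression is multiplied by an explicit factor. This factor diverges at the interpolation threshold (Theorem~\ref{thm:price}).
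\item We prove the corresponding inequality for prediction, with arbitrary observations and an arbitrary test distribution. Here the penalty ranges over all real numbers (Theorem~\ref{thm:output}), and negative values cannot be excluded (Proposition~\ref{prop:negative}).
\item We show that the prediction inequality characterizes the Gaussian distribution, and that sparse fake features can improve on the MSE of every ridge estimator by a factor of order $\sqrt{p_S}$ (Theorem~\ref{thm:nongauss}).
\end{itemize}

Section~\ref{sec:problem} defines the estimators. Sections~\ref{sec:main} and~\ref{sec:price} treat the error in the unknowns, Section~\ref{sec:output} treats prediction, and Section~\ref{sec:nongauss} treats non-Gaussian fake features. Sections~\ref{sec:disc} and~\ref{sec:concl} contain discussions and conclusions. All proofs are in the Appendix.

\textbf{Notation:} The symbols $M\T$, $M^+$ and $M\circ N$ stand for the transpose, the pseudoinverse and the entrywise product, and $\preceq$ is the positive semidefinite order. We write $\|z\|_Q^2=z\T Qz$, and $\eqd$ for equality in distribution. For a random vector $z$ we put $K_z=\E[zz\T]$, without centering. A standard Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries, and $e_i$ is the $i$th coordinate vector.

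\section{Problem Statement}\label{sec:problem}

\subsection{The Underlying System and the Model with Fake Features}

Following \cite{HOA}, the observations are
\begin{equation}
y=A_Sx_S+A_Cx_C+v=A_Sx_S+w,
\end{equation}
where $A_C$ contains the missing features and $v$ is noise. The matrix $A_S$ is fixed and arbitrary, of rank $r\ge1$. Its thin singular value decomposition is
\begin{equation}
A_S=U\Lambda^{1/2}V\T,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_r)\succ0 .
\end{equation}
The vectors $x_S$ and $w$ have finite second moments, and $x_S$ may be deterministic. In the results on the error in $x_S$ we assume
\begin{equation}\label{eq:uncorr}
\E[x_Sw\T]=0 .
\end{equation}
This holds in the setting of \cite{HOA}, where $K_w=(\tr K_{x_C}+\sigma_v^2)I_n$.

The misspecified LMMSE estimator uses the features $[A_S,A_F]$, an identity prior covariance and an assumed noise level $\hat\sigma\ge0$. Its estimate of $x_S$ is $\WS y$, where
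\begin{equation}\label{eq:fake}
\WS=A_S\T(A_SA_S\T+G)^+,\qquad G=A_FA_F\T+\hat\sigma^2I_n .
\end{equation}
We call the fake features \emph{Gaussian} if the rows of $A_F$ are i.i.d.\ $\mathcal N(0,\Sigma_F)$ for some $\Sigma_F\succeq0$. Any other assumed covariance for $x_F$ can be absorbed into $\Sigma_F$.

\subsection{Ridge Estimation}

For $\omega\in\R\cup\{\infty\}$, let
\begin{equation}
W_\omega=(A_S\T A_S+\omega I)^+A_S\T=V(\Lambda+\omega I)^+\Lambda^{1/2}U\T,\qquad W_\infty=0 .
\end{equation}
For $\omega\ge0$ this is the estimator \eqref{eq:fake} with $p_F=0$ and $\hat\sigma^2=\omega$. Negative values appear only in Sections~\ref{sec:output} and~\ref{sec:nongauss} and in the proofs.

\subsection{Rotationally Invariant Estimators}

\begin{definition}
A random pair $(S,\Gamma)$, with $S\in\R^{d\times k}$ and $0\preceq\Gamma\in\R^{k\times k}$, is \emph{invariant} if $(OS,\Gamma)\eqd(S,\Gamma)$ for every orthogonal $O\in\R^{d\times d}$. A random matrix $W$ is an \emph{invariant estimator} if, for some invariant pair, it has the distribution of one of the matrices
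\begin{align}
&A_S\T S\,(S\T A_SA_S\T S+\Gamma)^+S\T &&(d=n),\label{eq:typeA}\\
&S\,(S\T A_S\T A_SS+\Gamma)^+S\T A_S\T &&(d=p_S).\label{eq:typeB}
\end{align}
\end{definition}

No moment condition is imposed. The class contains the following estimators.
\begin{enumerate}
\item \emph{Gaussian fake features.} Here $OGO\T\eqd G$ for every orthogonal $O$. For any $G\succeq 0$ with this property, let $S$ be an independent Haar orthogonal matrix. Then $G\eqd SGS\T$ and $(A_SA_S\T+SGS\T)^+=S(S\T A_SA_S\T S+G)^+S\T$. Hence \eqref{eq:fake} is of type \eqref{eq:typeA}, with $\Gamma=G$.
\item \emph{Sketching.} Ridge or minimum-norm regression of $S\T y$ on $S\T A_S$ is \eqref{eq:typeA} with $\Gamma=\hat\sigma^2I$. The matrix $S$ may be Gaussian or have Haar distributed orthonormal columns.
\item \emph{Random projections.} For the same matrices $S$, regression of $y$ on $A_SS$ gives \eqref{eq:typeB} with $\Gamma=\hat\sigma^2I$. The case $\hat\sigma=0$ is compressed least squares \cite{Thanei}.
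\end{enumerate}

\subsection{The Expected MSE}

Estimators $W$ are always independent of the data $(x_S,w)$. For $Q\succeq0$, the expected MSE is
\begin{equation}
\eps_Q(W)=\E\|x_S-Wy\|_Q^2\in[0,\infty],
\end{equation}
where the expectation is over $x_S$, $w$ and $W$. We write $\eps=\eps_I$. This is the criterion of \cite{HOA}, up to the term $\tr K_{x_C}$, which is the same for all estimators considered here. The choice $Q=A_S\T A_S$ gives the in-sample prediction error.

\section{Expected MSE with Gaussian Fake Features}\label{sec:main}

Our first main result compares every invariant estimator with ridge regression.

\begin{theorem}\label{thm:main}
Let $W$ be an invariant estimator, for instance $\WS$ with Gaussian fake features, and let $Q\succeq0$. There is a probability distribution $\nu_+$ on $[0,\infty]$ with at most $r+1$ atoms, depending only on $A_S$, $Q$ and the distribution of $W$, with the following property. Suppose that \eqref{eq:uncorr} holds, and that either
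\begin{enumerate}
\item[i)] $Q$ commutes with $A_S\T A_S$, as do $Q=I$ and $Q=A_S\T A_S$, or
\item[ii)] both $K_{x_S}$ and $A_S\T K_wA_S$ commute with $A_S\T A_S$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\eps_Q(W)\ \ge\ \int\eps_Q(W_\omega)\,d\nu_+(\omega)\ \ge\ \min_{\omega\in[0,\infty]}\eps_Q(W_\omega).
\end{equation}
\end{theorem}

\noindent Proof: See Appendix~\ref{app:main}.

Theorem~\ref{thm:main} has the following consequences:
\begin{enumerate}
\item The minimum of $\eps(\WS)$ over $p_F$, $\Sigma_F$ and $\hat\sigma\in[0,\infty]$ is always attained at $p_F=0$. This settles the trade-off between fake features and the assumed noise level, for every design and signal.
\item The comparison needs no knowledge of the signal. Drawing $\omega$ from $\nu_+$ and discarding the fake features is at least as good for all $x_S$ and all noise covariances simultaneously.
\item Every lower bound on the MSE of tuned ridge regression at a given design also holds, with the same constant, for Gaussian fake features, sketches and random projections.
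\item A random $A_S$ is covered by conditioning on it. Its entries may be correlated, heavy-tailed or non-linear functions of other variables.
\end{enumerate}

\begin{remark}\label{rem:kappa}
If $Q_0\preceq Q\preceq\kappa Q_0$ for some $Q_0\succeq 0$ that commutes with $A_S\T A_S$, then case i) applied to $Q_0$ gives $\eps_Q(W)\ge\kappa^{-1}\min_{\omega\in[0,\infty]}\eps_Q(W_\omega)$.
\end{remark}

\subsection{Effect of Gaussian Underlying Features}

The invariance can also come from the underlying features. In that case nothing is required of the fake features.

\begin{corollary}\label{cor:gaussdesign}
Let the rows of $A_S$ be i.i.d.\ $\mathcal N(0,\Sigma_S)$ with $\Sigma_S\neq0$, and let $A_F$ have any distribution. Suppose that $A_S$, $A_F$ and $(x_S,w)$ are independent, that \eqref{eq:uncorr} holds, and that $K_w=\sigma^2I_n$. Then, for every $\hat\sigma\ge0$,
\begin{equation}
\E_{A_S}\,\eps(\WS)\ \ge\ \E_{A_S}\min_{\omega\in[0,\infty]}\eps(W_\omega).
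\end{equation}
\end{corollary}

\noindent Proof: See Appendix~\ref{app:cor}.

\subsection{Why the Inequality Is Exact}

After a reduction, an invariant estimator is described by a random matrix $R$ in the place of the ridge resolvent $(\Lambda+\omega I)^{-1}$. The entries $\rho_i=1/(\lambda_i+\omega)$ of the latter satisfy $\rho_i-\rho_j=(\lambda_j-\lambda_i)\rho_i\rho_j$. Rotational invariance gives the parallel identity
\begin{equation}\label{eq:ward}
\E R_{ii}-\E R_{jj}=(\lambda_j-\lambda_i)\,\E\big[R_{ii}R_{jj}+R_{ij}^2\big].
\end{equation}
Identities of this kind are standard in random matrix theory. There they are combined with concentration to show that $\E R$ is approximately a shifted resolvent \cite{Pastur,Kargin}, which is the subordination phenomenon of free probability \cite{Biane}.

We use \eqref{eq:ward} without approximation. It says that the expectations on its right side are the off-diagonal entries of a Loewner matrix, that is, a matrix of divided differences. The variance of the estimator supplies a diagonal that makes this matrix positive semidefinite, by the sum of squares in \eqref{eq:sos}. The classical Loewner--Pick construction \cite{Donoghue} then yields a random real $\omega$ whose resolvent has the same mean as $R$ and no larger second moment. Finally, replacing $\omega$ by $|\omega|$ does not increase the MSE.

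\section{Cost of Fake Features under a Zero Noise Level Assumption}\label{sec:price}

Our second main result quantifies the loss for the minimum-norm estimator, $\hat\sigma=0$. Let $\eps_R(\omega,\sigma^2)$ denote $\eps(W_\omega)$ under \eqref{eq:uncorr} with $K_w=\sigma^2I_n$. With $v_1,\dots,v_r$ the columns of $V$,
\begin{equation}
\eps_R(\omega,\sigma^2)=\tr\big((I-VV\T)K_{x_S}\big)+\sum_{i=1}^r\frac{\omega^2\,v_i\T K_{x_S}v_i+\sigma^2\lambda_i}{(\lambda_i+\omega)^2}.
\end{equation}

\begin{theorem}\label{thm:price}
Let the fake features be Gaussian with $\Sigma_F\succ0$, and let $\hat\sigma=0$. Assume \eqref{eq:uncorr} and $K_w=\sigma^2I_n$, and put $\bar r=r+p_F$. If $n>\bar r+1$, then
\begin{equation}\label{eq:under}
\eps(\WS)=\eps_R(0,\gamma\sigma^2),\qquad \gamma=\frac{n-r-1}{n-\bar r-1}.
\end{equation}
If $\bar r>n+1$, then
\begin{equation}\label{eq:over}
\eps(\WS)\ \ge\ \min_{\omega\in[0,\infty]}\eps_R(\omega,\gamma\sigma^2),\qquad \gamma=\frac{p_F-1}{\bar r-n-1}.
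\end{equation}
Moreover, fix $A_S\T A_S$, $K_{x_S}$, $\sigma^2$ and $\omega\in(0,\infty)$, and take $\Sigma_F=\frac{\omega}{\bar r-n}I$. If $\bar r-n\to\infty$ and $\gamma\to\gamma_0<\infty$, then $\eps(\WS)\to\eps_R(\omega,\gamma_0\sigma^2)$.
\end{theorem}

\noindent Proof: See Appendix~\ref{app:price}.

The identity \eqref{eq:under} is a standard Wishart computation. Averaged over a standard Gaussian $A_S$, it gives the underparameterized formula of \cite[Thm.~1]{HOA}. The new part is \eqref{eq:over}, which rests on Theorem~\ref{thm:main} and is asymptotically sharp by the last statement.

In the overparameterized regime $\gamma=1+(n-r)/(\bar r-n-1)$. The fake features have to fit the $n-r$ noise components outside the range of $A_S$, and in doing so they pass additional noise to the estimate of $x_S$. No choice of $\Sigma_F$ avoids this. For example, the favorable configuration $n=200$, $p_S=100$, $p_F=400$ reported in \cite{HOA} has $\gamma=399/299$. It is therefore no better than ridge regression at a noise variance that is larger by one third.

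\section{Expected MSE for Predicting New Observations}\label{sec:output}

We now predict $y_*$ from the features $a_*\in\R^{p_S}$ of a test pair that is independent of $W$. No relation between $A_S$, $y$ and the test pair is assumed. Thus the underlying system may be non-linear, and the test distribution may differ from the training distribution.

\begin{theorem}\label{thm:output}
Let $W$ be an invariant estimator and $Q\succeq0$. There is a probability distribution $\nu$ on $\R\cup\{\infty\}$ with at most $r+1$ atoms such that, for every $y\in\R^n$ and every test pair with $\E[a_*a_*\T]=Q$ and $\E y_*^2<\infty$,
\begin{equation}\label{eq:output}
\E(y_*-a_*\T Wy)^2\ \ge\ \int\E(y_*-a_*\T W_\omega y)^2\,d\nu(\omega).
\end{equation}
If $Q\succ0$ and $W$ is integrable, then also $\E W=\int W_\omega\,d\nu(\omega)$.
\end{theorem}

\noindent Proof: See Appendix~\ref{app:output}.

The full predictor of the model with fake features is $a_*\T\WS y+a_{F*}\T\hat x_F$, where $a_{F*}$ holds the fake features of the test point and $\hat x_F$ is the estimate of $x_F$. Since $a_{F*}$ is zero-mean and independent of everything else, the second term can only increase the left side of \eqref{eq:output}.

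\begin{remark}
Gaussian random feature models \cite{Jacot} are also covered. Let the features be i.i.d.\ centered Gaussian processes whose kernel has an invertible Gram matrix $K$ on the training inputs, and let $k(z)$ be the vector of kernel values between these inputs and $z$. The training features are $K^{1/2}S$ with $S$ standard Gaussian. Given $S$, the mean prediction at $z$ is $a_*\T Wy$, where $a_*=K^{-1/2}k(z)$ and $W$ is \eqref{eq:typeB} with $A_S=K^{1/2}$ and $\Gamma=\hat\sigma^2I$. Also, $a_*\T W_\omega y=k(z)\T(K+\omega I)^+y$. By Jensen's inequality and \eqref{eq:output}, no finite width gives a smaller expected test error than the kernel predictor with the best real $\omega$.
\end{remark}

\subsection{Role of Negative Penalties}

Negative ridge parameters are known to be useful for prediction \cite{Kobak}, but usually only within the range $\omega>-\min_i\lambda_i$. Theorem~\ref{thm:output} becomes false if $\nu$ is restricted to this range.

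\begin{proposition}\label{prop:negative}
Let $n=p_S=9$ and $\hat\sigma=0$, and let there be one standard Gaussian fake feature. There are an invertible $A_S$, a vector $y$ and a deterministic test pair such that
\begin{equation}
\E(y_*-a_*\T\WS y)^2<\inf_{-\min_i\lambda_i<\omega\le\infty}(y_*-a_*\T W_\omega y)^2 .
\end{equation}
Moreover, $\E\WS$ lies outside the closed convex hull of these estimators $W_\omega$.
\end{proposition}

\noindent Proof: See Appendix~\ref{app:negative}.

In particular, Theorem~\ref{thm:main} cannot be obtained by writing $\WS$ as a randomized ridge estimator with $\omega\ge0$ plus zero-mean noise.

\section{Non-Gaussian Fake Features}\label{sec:nongauss}

For a fixed design, the Gaussian assumption cannot be dropped.

\begin{theorem}\label{thm:nongauss}
Let the entries of $A_F$ be i.i.d.\ with finite variance.
\begin{enumerate}
\item[i)] Fix $p_F\ge1$ and $\hat\sigma>0$. The inequality
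\begin{equation}\label{eq:char}
\E(y_*-a_*\T\WS y)^2\ \ge\ \inf_{\omega\in\R\cup\{\infty\}}(y_*-a_*\T W_\omega y)^2
\end{equation}
holds for all dimensions and all $A_S$, $y$, $a_*$ and $y_*$ if and only if the entries are centered Gaussian, possibly with variance zero.
\item[ii)] For every $p_S\ge2$ there are a matrix $A_S$ with orthonormal columns, a deterministic $x_S$, a number $p_F$, a level $\hat\sigma>0$ and a symmetric three-point distribution of the entries such that, for zero-mean $w$ with $K_w=I_n$,
\begin{equation}
\eps(\WS)\ \le\ \frac{8}{\sqrt{p_S}}\ \inf_{\omega\in\R\cup\{\infty\}}\eps(W_\omega).
\end{equation}
\end{enumerate}
\end{theorem}

\noindent Proof: See Appendix~\ref{app:nongauss}.

The fake features in ii) are sparse and large, and each of them absorbs a single observation. They act as random subsampling. This suppresses the unknowns that are seen in few observations and preserves those seen in many, a distinction that the singular values of $A_S$ do not reveal.

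\section{Discussions}\label{sec:disc}

Hellkvist et al.\ \cite{HOA} cautioned that an improvement obtained with a larger dictionary may reflect regularization and not explanatory power. Theorem~\ref{thm:main} identifies a baseline that separates the two. If added features bring the expected MSE below that of tuned ridge regression on the original features, then they are not independent Gaussian noise. By Theorem~\ref{thm:nongauss}, this baseline does not rule out sparse noise features.

The results have three limitations. First, the dominating penalty depends on $A_S$. For random designs we do not claim that one penalty works for all realizations. Second, for a general test covariance and a general signal, our only comparison with non-negative penalties is Remark~\ref{rem:kappa}. Proposition~\ref{prop:negative} shows that some gain is possible in prediction, and we do not know whether it is bounded by a universal factor. Third, the results concern a single draw of the fake features, made without the observations. They do not cover averaging over several draws, or selecting a draw by validation.

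\section{Conclusions}\label{sec:concl}

We have shown that Gaussian fake features, sketches and random projections cannot reduce the estimation error below that of tuned ridge regression, for any design, signal or problem size. For minimum-norm estimation with fake features, we have bounded the additional cost by an explicit increase of the noise variance. For prediction, the same principle holds without a data model once real penalties are allowed, and it characterizes the Gaussian distribution. Natural next steps are to bound the gain over non-negative penalties in prediction, and to find an analogue for non-quadratic penalties.

\appendix

\subsection{Preliminaries}

We use two standard facts. The first is the Schur product theorem: if $M,N\succeq0$, then $M\circ N\succeq0$. The second concerns a standard Gaussian $Z\in\R^{k\times l}$ with $l>k+1$. It satisfies \cite[Ch.~3]{Muirhead}
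\begin{equation}\label{eq:wishart}
\E(ZZ\T)^{-1}=\frac{1}{l-k-1}I_k ,
\end{equation}
and $\ker Z$ is independent of $ZZ\T$, because $Z\eqd ZO$ for an independent Haar matrix $O$.

\begin{lemma}\label{lem:moments}
Let $(S,\Gamma)$ be an invariant pair with $d=r$, and let $R=S(S\T\Lambda S+\Gamma)^+S\T$. Then $0\preceq R\preceq\Lambda^{-1}$, and:
\begin{enumerate}
\item[i)] $\E R$ is diagonal, and $\E[R_{ki}R_{jl}]=0$ unless each value occurs an even number of times in $(k,i,j,l)$;
\item[ii)] the identity \eqref{eq:ward} holds for all $i\ne j$.
\end{enumerate}
\end{lemma}

\noindent Proof: See Appendix~\ref{app:moments}. That $\E R$ is diagonal is known; see, e.g., \cite{Marzetta}.

\begin{lemma}\label{lem:pick}
Let $\lambda_1,\dots,\lambda_k\in\R$ and $m\in\R^k$, and let $L\in\R^{k\times k}$ be symmetric with
\begin{equation}\label{eq:loewner}
L\succeq mm\T,\qquad m_i-m_j=(\lambda_j-\lambda_i)L_{ij}\quad\text{for all }i,j.
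\end{equation}
Put $\rho(\omega)=(1/(\lambda_i+\omega))_{i=1}^k$ and $\rho(\infty)=0$. There is a probability distribution $\nu$ on $\R\cup\{\infty\}$ with at most $k+1$ atoms, none of them at a point $-\lambda_i$, such that
\begin{equation}
\int\rho\,d\nu=m,\qquad \int\rho\rho\T d\nu\preceq L .
\end{equation}
\end{lemma}

\noindent Proof: See Appendix~\ref{app:pick}. This is a form of classical Loewner interpolation \cite{Donoghue}. We prove it because we need repeated nodes and singular matrices.

\begin{lemma}\label{lem:key}
Let $W$ be an invariant estimator and $Q\succeq0$. There is a probability distribution $\nu$ on $\R\cup\{\infty\}$ with at most $r+1$ atoms, and with no atom at $-\lambda_i$ if $Qv_i\ne0$, such that
\begin{equation}\label{eq:key}
\E\|Wy-x\|_Q^2\ \ge\ \int\|W_\omega y-x\|_Q^2\,d\nu(\omega)\qquad\text{for all }y\in\R^n,\ x\in\R^{p_S}.
\end{equation}
If $Q\succ0$ and $W$ is integrable, then $\E W=\int W_\omega\,d\nu(\omega)$.
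\end{lemma}

\noindent Proof: See Appendix~\ref{app:key}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $\nu$ from Lemma~\ref{lem:key}, and let $\nu_+$ be the distribution of $|\omega|$ under $\nu$. Since $W$ is independent of $(x_S,y)$, integrating \eqref{eq:key} gives $\eps_Q(W)\ge\int\eps_Q(W_\omega)\,d\nu$. It remains to show that $\eps_Q(W_\omega)\ge\eps_Q(W_{|\omega|})$ for each finite atom $\omega$ of $\nu$.

Let $\Pi_\lambda$ be the orthogonal projection onto $\ker(A_S\T A_S-\lambda I)$. Let $\mathcal L$ be the set of distinct positive eigenvalues with $Q\Pi_\lambda\ne0$. By Lemma~\ref{lem:key}, $\lambda+\omega\neq0$ for all $\lambda\in\mathcal L$. For any real $\omega$ with this property,
\begin{equation}
Q^{1/2}(W_\omega y-x_S)=-Q^{1/2}\Pi_0x_S+\sum_{\lambda\in\mathcal L}\frac{Q^{1/2}\Pi_\lambda(A_S\T w-\omega x_S)}{\lambda+\omega}.
\end{equation}
We take the expected squared norm. The cross terms between $x_S$ and $w$ vanish by \eqref{eq:uncorr}. The cross terms between distinct eigenvalues $\lambda\neq\lambda'$, including the eigenvalue zero, are multiples of $\tr(\Pi_\lambda Q\Pi_{\lambda'}K_{x_S})$ or $\tr(\Pi_\lambda Q\Pi_{\lambda'}A_S\T K_wA_S)$. These vanish under either i) or ii). Hence
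\begin{equation}\label{eq:fold}
\eps_Q(W_\omega)=\E\|\Pi_0x_S\|_Q^2+\sum_{\lambda\in\mathcal L}\frac{\omega^2\,\E\|\Pi_\lambda x_S\|_Q^2+\E\|\Pi_\lambda A_S\T w\|_Q^2}{(\lambda+\omega)^2}.
\end{equation}
The numerators are non-negative and even in $\omega$, and $(\lambda+\omega)^2\le(\lambda+|\omega|)^2$. This proves the first inequality in \eqref{eq:main}. The second is immediate, and the minimum exists because $\omega\mapsto W_\omega$ is continuous on $[0,\infty]$. \qed

\subsection{Proof of Corollary~\ref{cor:gaussdesign}}\label{app:cor}

For fixed $A$ and $G$, put $W=A\T(AA\T+G)^+$. The MSE of $W$ at the design $A$ is
\[
J(A,G)=\tr\big((I-WA)K_{x_S}(I-WA)\T\big)+\sigma^2\tr(WW\T).
\]
Replacing $(A,G)$ by $(OA,OGO\T)$, with $O$ orthogonal, replaces $W$ by $WO\T$ and leaves $J$ unchanged. Let $O$ be an independent Haar matrix. Conditionally on $(O,G)$ we have $O\T A_S\eqd A_S$. Therefore
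\[
\E J(A_S,G)=\E J(O\T A_S,G)=\E J(A_S,OGO\T).
\]
The distribution of $OGO\T$ is invariant under orthogonal conjugation. Hence Theorem~\ref{thm:main} applies conditionally on $A_S$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

Let $n_0=n-r$, and complete $U$ to an orthogonal matrix $[U,U_0]$. Write $A_F=Z\Sigma_F^{1/2}$ with $Z$ standard Gaussian. Then $Z_1=U\T Z$ and $Z_0=U_0\T Z$ are independent standard Gaussian matrices. Put
\[
A'=\Lambda^{1/2}V\T,\qquad y_1=U\T y,\qquad y_0=U_0\T y=U_0\T w,\qquad \eta=Z_1Z_0^+y_0 ,
\]
with $\eta=0$ if $n_0=0$. In terms of $\beta=\Sigma_F^{1/2}x_F$, the estimate minimizes $\|x\|^2+\beta\T\Sigma_F^{-1}\beta$ among the least-squares solutions of
\begin{equation}\label{eq:system}
A'x+Z_1\beta=y_1,\qquad Z_0\beta=y_0 .
\end{equation}

Given $(Z_0,x_S,w)$, the vector $\eta$ is $\mathcal N(0,\|Z_0^+y_0\|^2I_r)$. By \eqref{eq:wishart}, $\E\|Z_0^+y_0\|^2$ equals $\sigma^2p_F/(n_0-p_F-1)$ if $n>\bar r+1$, and $\sigma^2n_0/(p_F-n_0-1)$ if $\bar r>n+1$. In both cases this is $(\gamma-1)\sigma^2$. Hence $w'=U\T w-\eta$ satisfies
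\begin{equation}\label{eq:reduced}
y_1-\eta=A'x_S+w',\qquad K_{w'}=\gamma\sigma^2I_r,\qquad \E[x_S{w'}\T]=0 .
\end{equation}

\subsubsection{$n>\bar r+1$}
Almost surely $Z_0$ has full column rank, and the first equation in \eqref{eq:system} can be solved for every $\beta$. Hence $\beta=Z_0^+y_0$ and $\WS y=(A')^+(y_1-\eta)$. Now \eqref{eq:reduced} gives \eqref{eq:under}.

\subsubsection{$\bar r>n+1$}
Almost surely $Z_0$ has full row rank, so \eqref{eq:system} is solvable. Let the $\bar r-n$ columns of $N$ be an orthonormal basis of $\ker Z_0$, chosen as a measurable function of $\ker Z_0$. The solutions of $Z_0\beta=y_0$ are $\beta=Z_0^+y_0+Nu$. Completing the square gives
\[
\beta\T\Sigma_F^{-1}\beta=(u-u_0)\T D^{-1}(u-u_0)+\text{const},
\]
where $D=(N\T\Sigma_F^{-1}N)^{-1}$ and $u_0=-DN\T\Sigma_F^{-1}Z_0^+y_0$. With $Y=Z_1N$, the remaining constraint is $A'x+Y(u-u_0)=y_1-\eta-Yu_0$. Therefore
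\begin{equation}\label{eq:schur}
\WS y=W'(y_1-\eta-Yu_0),\qquad W'={A'}\T(\Lambda+G')^{-1},\qquad G'=YDY\T .
\end{equation}

Given $(Z_0,x_S,w)$, the matrix $Y$ is standard Gaussian and independent of $\eta$, because $Z_0^+y_0$ is orthogonal to $\ker Z_0$. Replacing $Y$ by $-Y$ thus preserves the joint distribution. It also preserves $G'$ and changes the sign of $Yu_0$. By convexity,
\begin{equation}\label{eq:drop}
\eps(\WS)\ \ge\ \E\|x_S-W'(A'x_S+w')\|^2 .
\end{equation}
The conditional distribution of $\eta$ depends on $Z_0$ only through $\|Z_0^+y_0\|^2=y_0\T(Z_0Z_0\T)^{-1}y_0$, and $Z_0Z_0\T$ is independent of $N$. Hence $N$, $Y$ and $(x_S,w,\eta)$ are independent. It follows that $G'$ is independent of $(x_S,w')$, and that $OG'O\T\eqd G'$ for every orthogonal $O$. Thus $W'$ is an invariant estimator for the design $A'$, which satisfies ${A'}\T A'=A_S\T A_S$. Theorem~\ref{thm:main}, \eqref{eq:reduced} and \eqref{eq:drop} give \eqref{eq:over}.

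Finally, let $\Sigma_F=\frac{\omega}{\bar r-n}I$. Then $u_0=0$, so \eqref{eq:drop} is an equality. Also $G'=\frac{\omega}{\bar r-n}YY\T\to\omega I_r$ in probability, by the law of large numbers. The matrices $W'$ are uniformly bounded, so the claimed limit follows from \eqref{eq:reduced} and bounded convergence. \qed

\subsection{Proof of Theorem~\ref{thm:output}}\label{app:output}

The vector $\E[a_*y_*]$ lies in the range of $Q$. With $x=Q^+\E[a_*y_*]$, we therefore have $\E(y_*-a_*\T u)^2=\|u-x\|_Q^2+c$ for all $u\in\R^{p_S}$, where $c$ does not depend on $u$. Both claims now follow from Lemma~\ref{lem:key}. \qed

\subsection{Proof of Proposition~\ref{prop:negative}}\label{app:negative}

Let $A_S=\Lambda^{1/2}$ with $\lambda_i=Mi$ for $i=1,\dots,9$, where $M\ge1$ is chosen below. Let
\[
\ell(u)=1-4u+3u^2-\tfrac23u^3+\tfrac1{24}u^4
\]
be the Laguerre polynomial of degree four. It is orthogonal to all cubic polynomials for the weight $e^{-u}$ on $[0,\infty)$. Since $\ell^2$ has degree eight, partial fractions give
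\[
h(\omega):=\frac{\ell(\omega/2)^2}{\prod_{j=1}^9(1+\omega/\lambda_j)}=\sum_{i=1}^9\frac{c_i}{\lambda_i+\omega}
\]
for some real $c_i$. Take $y=(1,\dots,1)\T$ and $a_*=(c_i/\sqrt{\lambda_i})_{i=1}^9$. Then
\begin{equation}\label{eq:hpos}
a_*\T W_\omega y=h(\omega)\ge0\qquad\text{for }-\lambda_1<\omega\le\infty .
\end{equation}

Let $g$ be the fake feature. The matrix $\E(\Lambda+gg\T)^{-1}$ is diagonal by sign symmetry, with entries $m_i$, say. Put $\phi(u)=\prod_j(1+2u/\lambda_j)^{-1/2}$. The Sherman--Morrison formula and $1/t=\int_0^\infty e^{-ut}du$ give
\[
m_i-\frac1{\lambda_i}=-\E\,\frac{g_i^2/\lambda_i^2}{1+\sum_jg_j^2/\lambda_j}
=-\int_0^\infty\frac{e^{-u}\phi(u)}{\lambda_i(\lambda_i+2u)}\,du
=\int_0^\infty\Big(\frac1{\lambda_i+2u}-\frac1{\lambda_i}\Big)\frac{e^{-u}\phi(u)}{2u}\,du .
\]
Since $h(0)=1$ and $h(2u)=\ell(u)^2\phi(u)^2$, we obtain
\[
\E[a_*\T\WS y]=\sum_ic_im_i=1+\int_0^\infty\frac{\ell(u)^2\phi(u)^2-1}{2u}\,e^{-u}\phi(u)\,du .
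\]
As $M\to\infty$, we have $\phi\to1$ pointwise. Moreover, $0\le\phi\le1$ and $|\ell^2\phi^2-1|\le|\ell^2-1|+18u$, so dominated convergence applies. Write $\ell^2-1=\ell(\ell-1)+(\ell-1)$. The first term contributes nothing to the limit, because $(\ell-1)/u$ is a cubic polynomial. The limit is therefore
\[
1+\frac12\int_0^\infty\frac{\ell(u)-1}{u}e^{-u}du=1+\frac12\Big(-4+3-\frac43+\frac14\Big)=-\frac1{24}.
\]
Fix $M$ so large that the bounded random variable $X=a_*\T\WS y$ has $\E X<0$. Together with \eqref{eq:hpos}, this proves the statement on the convex hull.

Now let $y_*=-t$ with $t>0$. By \eqref{eq:hpos}, each of the ridge estimators has squared error at least $t^2$. In contrast, $\E(y_*-X)^2=t^2+2t\,\E X+\E X^2<t^2$ for large $t$. \qed

\subsection{Proof of Theorem~\ref{thm:nongauss}}\label{app:nongauss}

\subsubsection{Part i)}
Gaussian entries satisfy \eqref{eq:char} by Theorem~\ref{thm:output}. Conversely, assume \eqref{eq:char}, and take $n=p_S=2$. Put $F=A_FA_F\T$, $u=(\cos\theta,\sin\theta)\T$ and $\dot u=du/d\theta$. For $b\ge a>\hat\sigma^2$, let
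\[
M_\theta=a\,uu\T+b\,\dot u\dot u\T,\qquad A_S=(M_\theta-\hat\sigma^2I)^{1/2},\qquad y=u,\qquad a_*=A_S^{-1}\dot u .
\]
Then $a_*\T W_\omega y=0$ for every $\omega$, while $X=a_*\T\WS y=\dot u\T(M_\theta+F)^{-1}u$ is bounded. Thus \eqref{eq:char} says that $\E X^2\ge2y_*\E X$ for every real $y_*$, which forces $\E X=0$. Since
\[
\frac{d}{d\theta}\log\det(M_\theta+F)=2(a-b)X,
\]
the expectation of $\log(\det(M_\theta+F)/b)$ does not depend on $\theta$.

This logarithm lies between $\log a$ and the integrable variable $\log a+2\log(1+\tr F/a)$. It converges to $\log(a+\|A_F\T u\|^2)$ as $b\to\infty$. Hence $\E\log(a+\|A_F\T u\|^2)$ does not depend on $\theta$, for any $a>\hat\sigma^2$. Its derivative in $a$ is the Stieltjes transform of the distribution of $\|A_F\T u\|^2$, and the values of this transform on an interval determine the distribution. The distribution is therefore the same for all unit vectors $u$.

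The variable $\|A_F\T u\|^2$ is a sum of $p_F$ independent copies of $(u\T g)^2$, where $g$ is a column of $A_F$. Taking the $p_F$th root of the Laplace transform shows that the distribution of $|u\T g|$ does not depend on $u$. We finish with P\'olya's argument \cite{Polya}. Let $\varphi$ be the characteristic function of an entry. Evaluating $\E\cos(t\,u\T g)$ at $u=(1,0)\T$ and $u=(1,\pm1)\T/\sqrt2$ gives
\[
\operatorname{Re}\varphi(t)=\operatorname{Re}\big(\varphi(t/\sqrt2)^2\big)=|\varphi(t/\sqrt2)|^2 .
\]
The second equality shows that $\varphi$ is real, so the entries are symmetric. The first then gives $\varphi(t)=\varphi(2^{-k/2}t)^{2^k}$ for all $k$. By the central limit theorem, the entries are centered Gaussian.

\subsubsection{Part ii)}
Write $p=p_S$ and let $n=2p-1$. Let the columns of $A_S$ be $e_1,\dots,e_{p-1}$ and $p^{-1/2}(e_p+\dots+e_{2p-1})$, and let $x_S=(0,\dots,0,\sqrt p)\T$. Since $A_S\T A_S=I$, every $W_\omega$ equals $cA_S\T$ for some $c\in\R$. Hence
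\begin{equation}\label{eq:ridgehalf}
\eps(W_\omega)=(1-c)^2p+c^2p\ge p/2 .
\end{equation}

Let $\alpha=\frac12\log p$. Let each entry of $A_F$ equal $\pm M$ with probability $\alpha/(2p_F)$ each, and zero otherwise. For $\hat\sigma>0$,
\[
\WS=(I+A_S\T G^{-1}A_S)^{-1}A_S\T G^{-1}.
\]
Thus the MSE given $G$ is a continuous function of $G^{-1}$ on the compact set $\{X:0\preceq X\preceq\hat\sigma^{-2}I\}$. We take three successive limits.

First let $p_F\to\infty$. The probability that some column of $A_F$ has two non-zero entries is at most $n^2\alpha^2/p_F$. Hence $A_FA_F\T$ converges in distribution to $M^2\diag(N_1,\dots,N_n)$, where the $N_i$ are independent Poisson variables with mean $\alpha$. Next let $M\to\infty$. Then $G^{-1}\to\hat\sigma^{-2}D$, where $D$ is diagonal with independent Bernoulli entries $1\{N_i=0\}$ of mean $q=p^{-1/2}$. Last, let $\hat\sigma\to0$. The estimator $(\hat\sigma^2I+A_S\T DA_S)^{-1}A_S\T D$ tends to $(DA_S)^+$ for each of the finitely many values of $D$.

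Let $N$ be the number of ones among the last $p$ diagonal entries of $D$. It is binomial with parameters $(p,q)$. The iterated limit of $\eps(\WS)$ is
\[
q(p-1)+\E\Big[\frac pN;\,N>0\Big]+p\,\mathbb P(N=0)\ \le\ \sqrt p+2\sqrt p+pe^{-\sqrt p}\ <\ 4\sqrt p .
\]
Here we used $1/N\le2/(N+1)$ for $N\ge1$, the bound $\E[1/(N+1)]\le1/(pq)$, and $pe^{-\sqrt p}<1$. Hence $\eps(\WS)<4\sqrt p$ for some finite $p_F$ and $M$ and some $\hat\sigma>0$. Comparing with \eqref{eq:ridgehalf} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

For $M\succ0$, put $N(M)=S\T MS+\Gamma$ and $R(M)=SN(M)^+S\T$. The kernel of $N(M)$ is $\ker S\cap\ker\Gamma$, which does not depend on $M$. The pseudoinverse is thus an ordinary inverse on a fixed subspace, and
\begin{equation}\label{eq:resolvent}
R(M')-R(M)=-R(M')(M'-M)R(M).
\end{equation}
Since $S\T MS\preceq N(M)$, we have $R(M)MR(M)\preceq R(M)$. The symmetric matrix $X=M^{1/2}R(M)M^{1/2}$ therefore satisfies $X^2\preceq X$, which gives $0\preceq R(M)\preceq M^{-1}$.

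Replacing $S$ by $OS$ shows that, for every orthogonal $O$,
\begin{equation}\label{eq:equiv}
R(O\Lambda O\T)\eqd OR(\Lambda)O\T .
\end{equation}
If $O$ is diagonal with entries $\pm1$, this reads $R\eqd ORO$, which proves i).

For ii), let $E=e_ie_j\T-e_je_i\T$, and take $O=\exp(tE)$ in \eqref{eq:equiv}. We take expectations and differentiate at $t=0$. This is justified by \eqref{eq:resolvent} and the deterministic bound on $R(M)$. The result is
\[
-\E\big[R(E\Lambda-\Lambda E)R\big]=E\,\E[R]-\E[R]\,E .
\]
Now $E\Lambda-\Lambda E=(\lambda_j-\lambda_i)(e_ie_j\T+e_je_i\T)$. Hence the $(i,j)$ entry of the left side is $-(\lambda_j-\lambda_i)\E[R_{ii}R_{jj}+R_{ij}^2]$. That of the right side is $\E R_{jj}-\E R_{ii}$. \qed

\subsection{Proof of Lemma~\ref{lem:pick}}\label{app:pick}

Since $L\succeq mm\T$, the matrix $\left[\begin{smallmatrix}1&m\T\\ m&L\end{smallmatrix}\right]$ is positive semidefinite. It is therefore the Gram matrix of some vectors $\xi_0,\xi_1,\dots,\xi_k$. Let $\mathcal V$ be the span of $\xi_1,\dots,\xi_k$, and let $\zeta$ be the orthogonal projection of $\xi_0$ onto $\mathcal V$. Then $\|\zeta\|\le1$ and $\langle\zeta,\xi_i\rangle=m_i$. By \eqref{eq:loewner}, for all $i,j\ge1$,
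\begin{equation}\label{eq:sym}
\langle\zeta-\lambda_i\xi_i,\xi_j\rangle=m_j-\lambda_iL_{ij}=m_i-\lambda_jL_{ij}=\langle\xi_i,\zeta-\lambda_j\xi_j\rangle .
\end{equation}
If $\sum_ic_i\xi_i=0$, then by \eqref{eq:sym} the vector $\sum_ic_i(\zeta-\lambda_i\xi_i)\in\mathcal V$ is orthogonal to every $\xi_j$, so it vanishes. Hence $\Omega\xi_i=\zeta-\lambda_i\xi_i$ defines a linear operator $\Omega$ on $\mathcal V$. It is symmetric by \eqref{eq:sym}.

Let $(f_a)$ be an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_a$. Then
\[
(\lambda_i+\omega_a)\langle f_a,\xi_i\rangle=\langle f_a,\zeta\rangle .
\]
Let $\mathcal A$ be the set of $a$ with $\langle f_a,\zeta\rangle\ne0$. For $a\in\mathcal A$ it follows that $\omega_a\ne-\lambda_i$ and $\langle f_a,\xi_i\rangle=\langle f_a,\zeta\rangle\rho_i(\omega_a)$ for all $i$. Define $\nu$ by placing mass $\langle f_a,\zeta\rangle^2$ at $\omega_a$ for each $a\in\mathcal A$, and mass $1-\|\zeta\|^2$ at $\infty$. Expanding in the basis $(f_a)$ gives
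\[
m_i=\langle\zeta,\xi_i\rangle=\int\rho_i\,d\nu,\qquad
L_{ij}=\langle\xi_i,\xi_j\rangle=\int\rho_i\rho_j\,d\nu+\sum_{a\notin\mathcal A}\langle f_a,\xi_i\rangle\langle f_a,\xi_j\rangle .
\]
The last sum defines a positive semidefinite matrix. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\subsubsection{Reduction to a bounded matrix}
For type \eqref{eq:typeA}, put $P=UU\T$, $S_1=U\T S$ and $\widetilde W=WP$. For type \eqref{eq:typeB}, put $P=VV\T$, $S_1=V\T S$ and $\widetilde W=PW$. In both cases $(S_1,\Gamma)$ is an invariant pair with $d=r$, because every orthogonal map of the range of $P$ extends to the whole space. With $R=S_1(S_1\T\Lambda S_1+\Gamma)^+S_1\T$, we have
\[
\widetilde W=V\Lambda^{1/2}RU\T\quad\text{for type \eqref{eq:typeA}},\qquad
\widetilde W=VR\Lambda^{1/2}U\T\quad\text{for type \eqref{eq:typeB}}.
\]
Replacing $S$ by its reflection $(2P-I)S$ leaves $S_1$ unchanged and turns $W$ into $2\widetilde W-W$. Hence $W\eqd2\widetilde W-W$. Since $\widetilde W$ is the midpoint of these two matrices, convexity gives
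\begin{equation}\label{eq:reflect}
\E\|Wy-x\|_Q^2\ \ge\ \E\|\widetilde Wy-x\|_Q^2 ,
\end{equation}
whether or not the left side is finite. If $W$ is integrable, then also $\E W=\E\widetilde W$.

Let $(C,z)=(Q^{1/2}V\Lambda^{1/2},\,U\T y)$ for type \eqref{eq:typeA}, and $(C,z)=(Q^{1/2}V,\,\Lambda^{1/2}U\T y)$ for type \eqref{eq:typeB}. Put $R_\omega=(\Lambda+\omega I)^+$, $R_\infty=0$ and $H=C\T C$. Then $Q^{1/2}\widetilde Wy=CRz$ and $Q^{1/2}W_\omega y=CR_\omega z$. After expanding the squares in \eqref{eq:key}, it suffices by \eqref{eq:reflect} to find $\nu$ such that
\begin{equation}\label{eq:goal}
C\,\E R=\int CR_\omega\,d\nu,\qquad \E[RHR]\ \succeq\ \int R_\omega HR_\omega\,d\nu .
\end{equation}
These conditions involve neither $x$ nor $y$.

\subsubsection{The Loewner matrix}
Let $h_i=H_{ii}$ and $\mathcal I=\{i:h_i>0\}=\{i:Qv_i\ne0\}$. The columns of $C$ with index outside $\mathcal I$ vanish, and so do the corresponding rows and columns of $H$. If $\mathcal I$ is empty, the point mass at $\infty$ satisfies \eqref{eq:goal}. Otherwise define, for $i,j\in\mathcal I$,
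\[
m_i=\E R_{ii},\qquad L_{ij}=\E[R_{ii}R_{jj}+R_{ij}^2]\quad(i\ne j),\qquad L_{ii}=\sum_{j\in\mathcal I}\frac{h_j}{h_i}\,\E R_{ij}^2 .
\]
Lemma~\ref{lem:moments}~i), applied to $\E[RHR]_{kl}=\sum_{i,j}H_{ij}\E[R_{ki}R_{jl}]$, gives
\[
\E[RHR]_{kl}=H_{kl}\,\E[R_{kk}R_{ll}+R_{kl}^2]\quad(k\ne l),\qquad \E[RHR]_{kk}=\sum_ih_i\,\E R_{ki}^2 .
\]
Extend $L$ by zeros to an $r\times r$ matrix. Then $\E[RHR]-H\circ L$ is diagonal, with entries that vanish on $\mathcal I$ and are non-negative elsewhere. Hence
\begin{equation}\label{eq:hadamard}
\E[RHR]\succeq H\circ L .
\end{equation}

For every $c\in\R^{\mathcal I}$, with all sums running over $\mathcal I$,
\begin{equation}\label{eq:sos}
c\T(L-mm\T)c=\Var\Big(\sum_ic_iR_{ii}\Big)+\sum_{i<j}\Big(c_i\sqrt{h_j/h_i}+c_j\sqrt{h_i/h_j}\Big)^2\,\E R_{ij}^2\ \ge\ 0 .
\end{equation}
This is the first condition in \eqref{eq:loewner}. The second is Lemma~\ref{lem:moments}~ii).

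\subsubsection{The distribution of the penalty}
Apply Lemma~\ref{lem:pick} with the nodes $(\lambda_i)_{i\in\mathcal I}$. The resulting $\nu$ has at most $r+1$ atoms, and none at $-\lambda_i$ for $i\in\mathcal I$. Since $\E R$ is diagonal and $\int\rho\,d\nu=m$, the first condition in \eqref{eq:goal} holds. Extend $\rho$ by zeros outside $\mathcal I$. By the Schur product theorem and \eqref{eq:hadamard},
\[
\int R_\omega HR_\omega\,d\nu=H\circ\int\rho\rho\T d\nu\ \preceq\ H\circ L\ \preceq\ \E[RHR],
\]
which is the second condition. If $Q\succ0$, then $\mathcal I=\{1,\dots,r\}$ and $\E R=\int R_\omega\,d\nu$. Hence $\E\widetilde W=\int W_\omega\,d\nu$, which proves the last claim. \qed

\end{document}
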